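\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{exa}{Example}

\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\sfm}{sfm}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Brownian motion on a fitness plateau:\\
{\Large Stochastic replicator dynamics with a stable set of equivalent equilibria}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehmann proved that the stochastic replicator equation with zero payoff matrix is
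Brownian motion on the Aitchison simplex. We extend this, for nondegenerate noise
of any size, to every game with a strategy that is globally evolutionarily stable
up to payoff equivalence. The information projection of the population onto the
Nash set is exactly a Brownian motion, and the remaining relative entropy has an
exponential moment bounded in time. For symmetric, conditionally negative
semidefinite payoffs, the population itself stays within Aitchison distance
$O(\ln t)$ of a reflected Brownian motion with drift; this order is optimal if no
pure strategy is an equilibrium. We also find the diffusive limit for every game
with a global evolutionarily stable strategy. Finally, under a regularity
condition satisfied by almost every symmetric matrix, the Brownian description of
a symmetric game holds asymptotically on a random face of the simplex.
\end{abstract}

\tableofcontents

\section{Introduction and outline}

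In the absence of selection, a population whose fitness is white noise performs a
Brownian motion in the Aitchison geometry of the simplex. This is the main theorem
of Lehmann \cite[Thm 4]{Leh}. We show here that in a large class of games a
Brownian motion persists under selection of any strength.

We begin with the model. Let $\Delta$ be the open unit simplex in $\R^n$, let
$A=(a_{ij})$ be an $n\times n$ payoff matrix, and let $W$ be a Brownian motion in
$\R^n$, started at $0$, with positive definite covariance $\Sigma$. The type
frequencies start at a point $Y_0\in\Delta$ and obey the Stratonovich equation
\begin{equation}\label{eq:rep}
dY^i_t=Y^i_t\Big(\big((AY_t)_i-Y_t\cdot AY_t\big)dt
+\circ\, dW^i_t-\sum_{j=1}^nY^j_t\circ dW^j_t\Big).
\end{equation}
The It\^o model of Fudenberg and Harris \cite{FH} is the case
$\Sigma=\operatorname{diag}(\sigma_i^2)$, with $a_{ij}-\sigma_i^2/2$ in place of
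$a_{ij}$. Lehmann's theorem concerns $A=0$ and $\Sigma=\operatorname{id}$.

For $A\neq0$ much is known about recurrence and laws of large numbers.
Evolutionarily stable strategies (ESS) and permanence are studied in
\cite{Imh,BHS,HI}, and time averages in \cite{HI,BM}. The theory of stochastic
persistence \cite{SBA,HN} yields ergodicity and exponential extinction rates from
strict inequalities for invasion rates. Continua of equilibria and neutral mutants
are borderline cases for such criteria; see \cite{NS} for a method that treats
certain critical models. Diffusions along a manifold of equilibria are classically
obtained in a limit of weak noise \cite{Kat}. Our results hold at fixed noise, and
they allow both continua of equilibria and neutral mutants.

\medskip
Section 2 introduces games with a \emph{plateau}, which is a polytope $N$ of payoff
equivalent strategies, each of which beats every strategy $p\notin N$ when played
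against $p$. The class contains all conditionally negative definite matrices and
all symmetric conditionally negative semidefinite ones. The relative interior of
$N$ has an Aitchison geometry of its own, and minimizing the relative entropy $\KL$
defines a projection $\Pi$ onto it.

Our main result, Theorem \ref{thm:main} in Section 3, states that for every game
with a plateau
\[
\Pi(Y)\ \text{is a Brownian motion}\qquad\text{and}\qquad
\sup_{t\ge0}\E\, e^{\theta\KL(\Pi(Y_t)\|Y_t)}<\infty
\]
for some $\theta>0$. If $A=0$, then $N$ is the whole simplex and $\Pi$ is the
identity, and we recover Lehmann's theorem.

Section 4 describes $Y$ itself. For symmetric conditionally negative semidefinite
$A$ we construct from $W$ a reflected Brownian motion with drift that approximates
$Y_t$ almost surely up to $O(\ln t)$. When $N$ is a single point, symmetry is not
needed to identify the diffusive limit. We also characterize the symmetric matrices
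for which $Y$ is a Lipschitz function of the noise, uniformly in time.

In Section 5 we take a symmetric $A$ with no definiteness assumption. Under a
regularity condition, which holds for almost every such matrix, the population
settles on a random face that carries a plateau. Arbitrary payoff matrices are not
covered; the zero-sum rock-scissors-paper game, for instance, lies outside all of
our hypotheses.

\section{A primer on plateaus and their Aitchison geometry}

We write $e_1,\dots,e_n$ for the standard basis, $\one=(1,\dots,1)$, $|x|$ for the
Euclidean norm and $\max x$ for the largest coordinate of $x$. Let $P$ be the
orthogonal projection onto $H=\one^\perp$, and let $H_S$ consist of the vectors in
$H$ supported in $S\subset\{1,\dots,n\}$. Set
\[
\clr p=P(\ln p_1,\dots,\ln p_n),\qquad \sfm_i(x)=\frac{e^{x_i}}{\sum_je^{x_j}} .
\]
The map $\clr\colon\Delta\to H$ is a bijection with inverse $\sfm$. The Aitchison
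operations $\oplus,\ominus,\odot$ are the pull-backs of addition, subtraction and
scalar multiplication, and the Aitchison distance is $d(p,q)=|\clr p-\clr q|$
\cite[Sec.~2]{Leh}. Thus $X=\sfm(W)$ is a Brownian motion on $(\Delta,\oplus)$,
that is, a continuous process with independent and stationary increments.

Since $\sfm$ is Lipschitz, the equation
\begin{equation}\label{eq:x}
x_t=w_t+A\int_0^t\sfm(x_s)\,ds
\end{equation}
has a unique solution for every continuous input $w\colon[0,\infty)\to\R^n$. By the
Stratonovich chain rule, \eqref{eq:rep} has exactly one $\Delta$-valued solution,
namely $Y=\sfm(x)$ for the input $w=\clr Y_0+W$. Adding a constant to a column of
$A$ does not change $Y$. We put
\[
a=\max_j|Ae_j|,\qquad \ell_t=\int_0^tY_s\,ds,\qquad \bar Y_t=\ell_t/t .
\]
For $q\in\bar\Delta$, the relative entropy $\KL(q\|p)=\sum_iq_i\ln(q_i/p_i)$
satisfies
\[
\KL(q\|\sfm x)=\ln\sum_je^{x_j}-q\cdot x+\sum_iq_i\ln q_i .
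\]
This gives the first of the following bounds, and $q=\sfm x$ then gives the second:
\begin{equation}\label{eq:kl}
\big|\KL(q\|\sfm x)-(\max x-q\cdot x)\big|\le\ln n,\qquad
x\cdot\sfm x\ge\max x-\ln n .
\end{equation}

Let $I(q)=\{i:(Aq)_i=\max Aq\}$ be the set of pure best replies to $q$. The
strategy $q$ is a \emph{Nash equilibrium} if $\supp q\subset I(q)$, and it is
\emph{quasi-strict} if $\supp q=I(q)$.

\begin{defn}[Plateau]
The matrix $A$ \emph{has a plateau} if there is $q\in\bar\Delta$ such that
\[
\gamma(p):=(q-p)\cdot Ap\ge0\qquad\text{for all }p\in\bar\Delta,
\]
with equality only if $A^\top p=A^\top q$. The plateau is the polytope
$N=\{p\in\bar\Delta:A^\top p=A^\top q\}$.
\end{defn}

Any element of $N$ can replace $q$ without changing $\gamma$, and
$N=\{\gamma=0\}$. A plateau is an evolutionarily stable set in the sense of Thomas
\cite{Tho}, and a plateau with one element is a global ESS. We call $A$
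\emph{concave} if it is symmetric and $h\cdot Ah\le0$ for all $h\in H$.

\begin{lem}\label{lem:class}
A plateau coincides with the set of Nash equilibria. Every concave matrix has a
plateau. If $h\cdot Ah<0$ for all $h\in H\setminus\{0\}$, then $A$ has a plateau
with one element.
\end{lem}

\begin{proof}
A Nash equilibrium $p$ has $\gamma(p)\le0$, so it lies in $N$. Conversely, for
$q\in N$, divide $\gamma(q+\varepsilon(p-q))\ge0$ by $\varepsilon$ and let
$\varepsilon\downarrow0$ to obtain $(q-p)\cdot Aq\ge0$.

For the other claims take a Nash equilibrium $q$ and write $h=p-q$. Both terms in
$\gamma(p)=-h\cdot Aq-h\cdot Ah$ are nonnegative. Suppose both vanish. In the
definite case $h=0$. In the concave case $PAh=0$, so $Ah=c\one$, and
$c=q\cdot Ah=h\cdot Aq=0$.
\end{proof}

\begin{exa}
Give type $i$ a trait $\phi_i\in\R^m$ and let $a_{ij}=-\phi_i\cdot\phi_j$. This
concave matrix models stabilizing selection, with mean fitness
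$-|\sum p_i\phi_i|^2$. If $0$ is interior to the convex hull of the traits, then
$N=\{p\in\bar\Delta:\sum p_i\phi_i=0\}$ has dimension $n-1-m$.
\end{exa}

Now let $N$ be any nonempty intersection of $\bar\Delta$ with an affine subspace.
Let $S$ be the union of the supports of its elements, and set
\[
N^\circ=\{q\in N:\supp q=S\},\qquad K=\operatorname{span}(N-N)\subset H_S .
\]
With $P_K$ the orthogonal projection onto $K$, define
$\clr_Nq=P_K\sum_{i\in S}(\ln q_i)e_i$ for $q\in N^\circ$. The next lemma is a form
of Birch's theorem \cite{Bir,Csi}.

\begin{lem}\label{lem:birch}
For $x\in\R^n$, the function $\KL(\cdot\|\sfm x)$ has a unique minimizer on $N$. It
is the only point $q\in N^\circ$ with $\clr_Nq=P_Kx$.
\end{lem}

\begin{proof}
The function is continuous and strictly convex. At a point of $N\setminus N^\circ$
its derivative towards any point of $N^\circ$ is $-\infty$. The set $N^\circ$ is
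nonempty and open in the affine hull of $N$. Hence the minimizer is the only point
of $N^\circ$ at which the derivative $\sum_{i\in S}h_i(\ln q_i-x_i)$ vanishes for
all $h\in K$.
\end{proof}

So $\clr_N\colon N^\circ\to K$ is a bijection. We use it to make $N^\circ$ a
Hilbert space, whose operations we again denote by $\oplus,\ominus,\odot$. The
minimizer $\Pi(p)=\Pi_N(p)$ of $\KL(\cdot\|p)$ on $N$ is the \emph{information
projection} of $p\in\Delta$. It is a linear map from $\Delta$ onto $N^\circ$,
because
\begin{equation}\label{eq:Pi}
\clr_N\Pi(\sfm x)=P_Kx .
\end{equation}

\section{The replicator diffusion as Brownian motion on the plateau}

We can now state the main result.

\begin{thm}[Brownian motion on the plateau]\label{thm:main}
Let $A$ have a plateau $N$, and let $Y$ solve \eqref{eq:rep}.
\begin{enumerate}[label=(\roman*)]
\item We have $\Pi(Y_t)=\Pi(Y_0)\oplus\Pi(X_t)$ for all $t$. In particular,
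$\Pi(Y)$ is a Brownian motion on $N^\circ$.
\item There is $\theta>0$, depending only on $A$ and $\Sigma$, such that
\[
\sup_{t\ge0}\E\,e^{\theta\KL(\Pi(Y_t)\|Y_t)}<\infty
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac{\KL(\Pi(Y_t)\|Y_t)}{\ln t}\le\frac1\theta\quad\text{a.s.}
\]
\item Almost surely, all limit points of $\bar Y_t$ as $t\to\infty$ belong to $N$.
\end{enumerate}
\end{thm}

Part (i) combines \eqref{eq:Pi} with an observation of Hofbauer and Imhof
\cite[(3.2)]{HI}: a log-contrast that annihilates the payoff matrix is a Brownian
motion. The work lies in (ii), which ties $Y$ to its projection. For strong noise
the It\^o correction to the relative entropy can exceed the gain from selection. We
therefore look at long time windows, following the fluid limit method of queueing
theory \cite{Dai}. Put
\[
\psi(x)=\max_{q\in N}q\cdot x,\qquad V(x)=\max x-\psi(x)\ge0 .
\]
The function $V$ is $2$-Lipschitz, and by \eqref{eq:kl}
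\begin{equation}\label{eq:V}
\big|\KL(\Pi(Y_t)\|Y_t)-V(x_t)\big|\le\ln n .
\end{equation}
Let $F$ be the union of the closed faces of $\bar\Delta$ that do not meet $N$. By
compactness we can fix $c>0$ with $\gamma\ge2c$ on $F$.

\begin{lem}\label{lem:fluid}
Let $T_k\to\infty$, and let $x^k$ solve \eqref{eq:x} for inputs with
$\sup_{t\le T_k}|w^k_t-w^k_0|=o(T_k)$. Along a subsequence,
$p^k(s)=\sfm(x^k_{sT_k})$ converges weakly in $L^2[0,1]$ to a $\bar\Delta$-valued
function $p$, and
\[
\limsup_{k\to\infty}\frac{V(x^k_{T_k})-V(x^k_0)}{T_k}\le-\int_0^1\gamma(p(s))\,ds .
\]
If $V(x^k_t)\ge T_k$ for all $k$ and all $t\le T_k$, then $p(s)\in F$ for almost
every $s$.
\end{lem}

\begin{proof}
Define
\[
u^k(s)=\frac{x^k_{sT_k}-x^k_0}{T_k},\qquad
\delta^k=\frac{(\max x^k_0)\one-x^k_0}{T_k},\qquad
m^k(s)=\max_i\big(u^k_i(s)-\delta^k_i\big).
\]
Pass to a subsequence along which $p^k$ converges weakly and
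$\delta^k\to\delta\in[0,\infty]^n$. Note that $\min_i\delta_i=0$. The limit $p$ is
$\bar\Delta$-valued by convexity. Uniformly on $[0,1]$, we have
$u^k\to u=\int_0^{\cdot}Ap(s)\,ds$ and $m^k\to m=\max_i(u_i-\delta_i)$.

Let $L(s)=\{i:u_i(s)-\delta_i=m(s)\}$. If $i\notin L(s)$, then
\[
p^k_i(s)\le\exp\big(-T_k(m^k(s)-u^k_i(s)+\delta^k_i)\big)\to0 .
\]
By dominated convergence, $p(s)$ is supported in $L(s)$ for almost every $s$. The
Lipschitz functions $m$ and $u$ are differentiable almost everywhere. At such a
point of $(0,1)$ we have $\dot m(s)=\dot u_i(s)$ for $i\in L(s)$, because
$m-u_i+\delta_i$ is nonnegative and vanishes at $s$. Hence $\dot m=p\cdot Ap$
almost everywhere, and
\[
m(1)-q\cdot u(1)=-\int_0^1\gamma(p(s))\,ds\qquad\text{for every }q\in N .
\]
If $q^k\in N$ attains $\psi(x^k_0)$, then
$V(x^k_{T_k})-V(x^k_0)\le T_k\big(m^k(1)-q^k\cdot u^k(1)\big)$. This proves the
inequality.

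Finally, if some $q\in N$ is supported in $L(s)$, then
\[
V(x^k_{sT_k})/T_k\le\sum_{i\in L(s)}q_i\big(m^k(s)-u^k_i(s)+\delta^k_i\big)\to0 .
\]
The additional assumption excludes this, so the face spanned by $L(s)$ lies in $F$.
\end{proof}

\begin{lem}\label{lem:descent}
There are $C$ and $T_0$ such that, for all $T\ge T_0$ and all continuous inputs,
\[
V(x_T)\le\max\{V(x_0),CT\}-cT+C\omega,\qquad
\text{where }\omega=\sup_{t\le T}|w_t-w_0| .
\]
\end{lem}

\begin{proof}
We always have
\begin{equation}\label{eq:crude}
|V(x_t)-V(x_0)|\le2aT+2\omega\qquad(t\le T).
\end{equation}
We claim that there are $\varepsilon>0$ and $T_0$ such that $V(x_T)\le V(x_0)-cT$
whenever $T\ge T_0$, $\omega\le\varepsilon T$ and $V(x_0)\ge(2a+3)T$. Otherwise
there are counterexamples with $T_k\ge k$ and $\omega_k\le T_k/k$. By
\eqref{eq:crude} they satisfy $V(x^k_t)\ge T_k$ on $[0,T_k]$. Lemma
\ref{lem:fluid} then gives $-c\le-2c$, a contradiction.

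If $\omega>\varepsilon T$ or $V(x_0)<(2a+3)T$, the assertion follows from
\eqref{eq:crude} with $C=\max\{2+(2a+c)/\varepsilon,\ 4a+3+c\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Since $A^\top h=0$ for $h\in K$, we have $P_KA=0$. Thus
$P_Kx_t=P_K\clr Y_0+P_KW_t$, and \eqref{eq:Pi} gives the claim.

(ii) Let $\omega_k=\sup_{t\le T}|W_{kT+t}-W_{kT}|$ and $\xi_k=C\omega_k-cT$. The
$\xi_k$ are independent and identically distributed, with all exponential moments.
As $\E\omega_0$ is proportional to $\sqrt T$, we can fix $T\ge T_0$ with
$\E\xi_0<0$, and then $\theta>0$ with $\rho=\E e^{\theta\xi_0}<1$. By Lemma
\ref{lem:descent} and induction,
\[
V(x_{kT})\le\max\{V(x_0),CT\}+M_k,\qquad
M_k=\max_{0\le j\le k}\sum_{i=j}^{k-1}\xi_i .
\]
Here $\E e^{\theta M_k}\le\sum_{j\ge0}\rho^j$, and $M_k$ is independent of
$\omega_k$. Together with \eqref{eq:crude} this shows
\[
\sup_k\E\exp\Big(\theta\sup_{kT\le t\le(k+1)T}V(x_t)\Big)<\infty .
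\]
Both assertions follow from \eqref{eq:V}, Markov's inequality and the
Borel--Cantelli lemma.

(iii) Almost surely $w_t=o(t)$, so Lemma \ref{lem:fluid} applies to $x^k=x$ and any
$T_k\to\infty$. Since $V\ge0$, it gives $\gamma(p(s))=0$ almost everywhere. Along
the subsequence, $\bar Y_{T_k}\to\int_0^1p(s)\,ds$, which lies in the convex set
$N$.
\end{proof}

\section{Three approximation results for the replicator diffusion}

The projection $\Pi$ loses information about rare types, whereas the Aitchison
distance is sensitive to them. We now approximate $Y$ in that distance. For the
first two results, $A$ is concave or has a plateau with one element. In both cases
$v=Aq$ and $I=I(q)$ do not depend on $q\in N$. Theorem \ref{thm:main}(iii) gives
$x_t/t\to v$. Hence the types outside $I$ decay exponentially, and
\begin{equation}\label{eq:out}
\sup_t\ell^j_t<\infty\quad\text{a.s.}\qquad\text{for }j\notin I .
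\end{equation}
The diffusively rescaled population is
\[
Y^{(k)}_t=k^{-1/2}\odot\big(Y_{kt}\ominus\sfm(ktv)\big).
\]
Convergence in law refers to locally uniform convergence of paths.

\medskip
Let first $A$ be concave. For $i\in I$ put $g_i(z)=\psi(z)-z_i$ and
$r_i=P(Ae_i-v)$, and let
\[
\mathcal C=\{z\in\R^n:g_i(z)\ge0\text{ for all }i\in I\}.
\]
This is a finite union of polyhedral cones. It need not be convex. For the traits
$\phi=(1,-1,0)$ in the example of Section 2 it equals
$\{z_3\ge\max(z_1,z_2)\}\cup\{z_1=z_2\ge z_3\}$, which modulo $\one$ is a wedge
with a half-line attached. The following definition is modelled on the extended
Skorokhod problem \cite{Ram}. We write $\cone$ for the set of nonnegative linear
combinations, with $\cone\emptyset=\{0\}$.

\begin{defn}[Reflection]
Let $w$ be continuous with $w_0=0$. A \emph{reflection} of $w$ is a continuous path
$z$ in $\mathcal C$ with $z_0=0$ such that, for all $s<t$,
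\[
(z_t-w_t)-(z_s-w_s)\in\cone\big\{r_i:i\in I,\ \min_{u\in[s,t]}g_i(z_u)=0\big\}.
\]
\end{defn}

\begin{thm}[Strong approximation by reflected Brownian motion]\label{thm:strong}
Let $A$ be concave.
\begin{enumerate}[label=(\roman*)]
\item Every continuous $w$ with $w_0=0$ has a unique reflection $\Gamma w$. There
is $C$, depending only on $A$, such that
$\sup_{[0,T]}|\Gamma w-\Gamma w'|\le C\sup_{[0,T]}|w-w'|$ for all $T$.
\item Let $Z=\Gamma W$. There is $C'$, depending only on $A$ and $\Sigma$, such
that
\[
\limsup_{t\to\infty}\frac{d\big(Y_t,\sfm(tv+Z_t)\big)}{\ln t}\le C'\qquad\text{a.s.}
\]
Moreover, $Y^{(k)}$ converges in law to $\sfm(Z)$.
\item If no pure strategy is a Nash equilibrium, the upper limit in (ii) is almost
surely positive.
\end{enumerate}
\end{thm}

We shall see that $\Gamma$ is a polyhedral sweeping process in the sense of Moreau
\cite{Mor}. For continuity properties of such processes and of the related
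Skorokhod maps see \cite{DI,KV,Vla}; our contribution is in (ii) and (iii). We need
a comparison principle for approximate solutions. It comes from the following
continuous-time form of the perceptron cycling theorem \cite{BL}.

\begin{lem}\label{lem:perc}
For every finite set $\mathcal B\subset\R^n$ there is a constant $C_{\mathcal B}$
with the following property. If $\delta\ge0$ and a continuous path
$y\colon[0,T]\to\R^n$ with $y_0=0$ satisfies
\[
y_t-y_s\in\cone\big\{b\in\mathcal B:\min_{u\in[s,t]}b\cdot y_u\le\delta\big\}
\qquad\text{for all }s<t,
\]
then $|y_t|\le C_{\mathcal B}\,\delta$ for all $t\le T$.
\end{lem}

\begin{proof}
It suffices to treat $\delta>0$, and by scaling $\delta=1/2$. Let $E$ range over
the subspaces spanned by subsets of $\mathcal B$, including $\{0\}$, and let
$\pi_E$ be the orthogonal projection onto $E^\perp$. Choose $\alpha,\beta>0$ such
that, for $b\in\mathcal B$, we have $|b|\le\alpha$, and $|\pi_Eb|\ge\beta$ whenever
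$b\notin E$. Set
\[
c_0=0,\qquad c_{j+1}=c_j+\beta^{-2}(2+\alpha\sqrt{c_j})^2,\qquad
\Phi(y)=\max_E\big(|\pi_Ey|^2+c_{\dim E}\big).
\]
Let $E$ attain $\Phi(y)$ and let $j=\dim E$. We claim that $b\cdot\pi_Ey\le0$ for
all $b\in\mathcal B$ with $b\cdot y\le1$. This is clear for $b\in E$. For
$b\notin E$, comparing $E$ with $\{0\}$ and with $E+\R b$ gives
\[
|y-\pi_Ey|^2\le c_j,\qquad\frac{(b\cdot\pi_Ey)^2}{|\pi_Eb|^2}\ge c_{j+1}-c_j .
\]
The first inequality yields $b\cdot\pi_Ey\le1+\alpha\sqrt{c_j}$, and the second
yields $|b\cdot\pi_Ey|\ge2+\alpha\sqrt{c_j}$. The claim follows.

By uniform continuity, $y_t-y_s\in\cone\{b\in\mathcal B:b\cdot y_t\le1\}$ whenever
$t-s>0$ is small enough. If $E$ attains $\Phi(y_t)$, the claim gives
$\pi_Ey_t\cdot(y_t-y_s)\le0$. Hence $|\pi_Ey_t|\le|\pi_Ey_s|$ and
$\Phi(y_t)\le\Phi(y_s)$. We conclude that $|y_t|^2\le\Phi(y_t)\le\Phi(0)\le c_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
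Let $B=(-PAP)^{1/2}$. Since $B$ vanishes on $N-N$, the vectors $b_i=B(e_i-q)$,
$1\le i\le n$, do not depend on $q\in N$. For $i\in I$ we have
\[
r_i=-Bb_i,\qquad g_i(w-B\xi)=g_i(w)+b_i\cdot\xi .
\]
Call a continuous path $\xi$ on $[0,T]$ with $\xi_0=0$ a \emph{$\delta$-solution}
for $w$ if the functions $\sigma_i(t)=g_i(w_t)+b_i\cdot\xi_t$, $i\in I$, satisfy
\[
\sigma_i\ge-\delta\qquad\text{and}\qquad
\xi_t-\xi_s\in\cone\big\{b_i:i\in I,\ \min_{[s,t]}\sigma_i\le\delta\big\}
\quad(s<t).
\]
As $B$ is bijective on its range, the reflections of $w$ are exactly the paths
$w-B\xi$ with $\xi$ a $0$-solution. Let $\xi,\xi'$ be $\delta$-solutions for the
same $w$. Then $b_i\cdot(\xi-\xi')=\sigma_i-\sigma_i'$ is at most $2\delta$ when
$\sigma_i\le\delta$, and at least $-2\delta$ when $\sigma_i'\le\delta$. Lemma
\ref{lem:perc} with $\mathcal B=\{\pm b_i:i\in I\}$ gives
\begin{equation}\label{eq:comp}
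\sup_{[0,T]}|\xi-\xi'|\le2C_{\mathcal B}\,\delta .
\end{equation}

(i) A $0$-solution for $w'$ is a $\delta$-solution for $w$ with
$\delta=2\sup_{[0,T]}|w-w'|$. So \eqref{eq:comp} gives uniqueness and the Lipschitz
bound.

For existence we first check that the polyhedron
\[
D_t=\{\xi:g_i(w_t)+b_i\cdot\xi\ge0\text{ for all }i\in I\}
\]
is nonempty. By Farkas' lemma we must show that $\sum p_ig_i(w_t)\ge0$ for every
$p\in\bar\Delta$ supported in $I$ with $\sum p_ib_i=0$. For such $p$ we have
$B(p-q)=0$, so $A(p-q)=\lambda\one$, and
$\lambda=q\cdot A(p-q)=v\cdot(p-q)=0$. Thus $p\in N$ and
$\sum p_ig_i(w_t)=\psi(w_t)-p\cdot w_t\ge0$.

We now use Moreau's catching-up scheme. Given a partition $(t_k)$ of $[0,T]$, start
from $\xi_0=0\in D_0$, let $\xi_{t_k}$ be the point of $D_{t_k}$ nearest to
$\xi_{t_{k-1}}$, and interpolate linearly. The $k$-th increment lies in
$\cone\{b_i:\sigma_i(t_k)=0\}$. By Hoffman's bound \cite{Hof}, the distance to a
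nonempty polyhedron is at most a constant, depending only on the normals, times the
largest violation of a constraint. So the length of the increment is at most a
constant times $|w_{t_k}-w_{t_{k-1}}|$. The scheme therefore produces
$\delta$-solutions with $\delta\to0$ as the mesh tends to $0$. By \eqref{eq:comp}
they converge uniformly. The limit has $\sigma_i\ge0$. If it has $\sigma_i>0$ on
$[s,t]$, then the approximations eventually do not use $b_i$ on $[s,t]$. Finitely
generated cones are closed, so the limit is a $0$-solution.

(ii) Equation \eqref{eq:x} can be written as
\[
Px_t=P(\clr Y_0+W_t+tv)-B\xi_t,\qquad\xi_t=\sum_{i=1}^n\ell^i_t\,b_i .
\]
Define
\[
\tilde\xi_t=\sum_{i\in I}b_i\int_0^tY^i_s\,1_{\{Y^i_s\ge(1+s)^{-2}\}}\,ds .
\]
By \eqref{eq:out}, $\xi-\tilde\xi$ is almost surely bounded. Each $g_i$ is invariant
under adding multiples of $\one$ and of $v$. Hence, for $i\in I$,
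\[
g_i(W_t)+b_i\cdot\tilde\xi_t=g_i(x_t)+O(1)=(\max x_t-x^i_t)-V(x_t)+O(1),
\]
where $O(1)$ is bounded in $t$ by a finite random variable. The term
$\max x_t-x^i_t$ is nonnegative, and it is at most $2\ln(1+t)$ when
$Y^i_t\ge(1+t)^{-2}$. Thus $\tilde\xi$ is a $\delta_T$-solution for $W$ on $[0,T]$,
with
\[
\delta_T=\sup_{t\le T}V(x_t)+2\ln(1+T)+O(1).
\]
The bound follows from \eqref{eq:comp}, \eqref{eq:V} and Theorem
\ref{thm:main}(ii). By uniqueness, $k^{-1/2}Z_{k\cdot}=\Gamma(k^{-1/2}W_{k\cdot})$,
which has the law of $Z$. This gives the convergence of $Y^{(k)}$.

(iii) If $z\in\mathcal C$ and $q\in N$ attains $\psi(z)$, then $g_i(z)=0$ on
$\supp q$. This support has at least two elements, so $tv+Z_t$ always has two equal
coordinates. It therefore suffices to show that
$\limsup_t\min_{i\ne j}|x^i_t-x^j_t|/\ln t>0$.

Let $t_k=k^2$ and $\tau_k=\varepsilon\ln k$. Add to each coordinate of $x_{t_k}$ its
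rank in increasing order, multiplied by $(2a+3)\tau_k$. The added vector $y_k$ has
length $O(\tau_k)$, and the coordinates of $x_{t_k}+y_k$ are at least
$(2a+3)\tau_k$ apart. On the event
\[
|W_{t_k+\tau_k}-W_{t_k}-y_k|\le\tau_k,
\]
the coordinates of $x_{t_k+\tau_k}$ are at least $\tau_k$ apart. For large $k$, the
probability of this event given the past up to $t_k$ is at least $e^{-C_0\tau_k}$,
where $C_0$ depends only on $A$ and $\Sigma$. Take $\varepsilon=1/C_0$ and apply the
conditional Borel--Cantelli lemma.
\end{proof}

For the second result we drop symmetry and let $A$ have a plateau $N=\{q\}$. Put
$S=\supp q$, and let $J=I\setminus S$ be the set of neutral mutants. If
$h\in H_I\setminus\{0\}$ has $h_j\ge0$ for $j\in J$, then
$0<\gamma(q+\varepsilon h)=-\varepsilon^2h\cdot Ah$ for small $\varepsilon>0$, so
\begin{equation}\label{eq:copos}
h\cdot Ah<0 .
\end{equation}
In particular this holds on $H_S\setminus\{0\}$, so $\R^n$ is the direct sum of
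$H_S^\perp$ and $AH_S$. Let $\Theta$ be the projection onto $H_S^\perp$ along
$AH_S$. For $i,j\in J$ define
\[
\hat r_j=\Theta A(e_j-q),\qquad R_{ij}=(q-e_i)\cdot\hat r_j,\qquad
\beta^i=(q-e_i)\cdot\Theta W .
\]
The Brownian motion $\beta$ in $\R^J$ is nondegenerate, because $\Theta$ maps onto
the space $H_S^\perp$ of all vectors that are constant on $S$. Write $W$ as a linear
image of $\beta$ plus a Brownian motion $W'$ uncorrelated with $\beta$.

A \emph{semimartingale reflecting Brownian motion} (SRBM) is a process
$y=\beta+RL$ in $\R^J_+$, where $\beta$ is a Brownian motion in some filtration and
$L$ is adapted, continuous and nondecreasing, with $L_0=0$ and $\int y^jdL^j=0$ for
all $j$. The matrix $R$ is \emph{completely-$\mathcal S$} if each principal
submatrix maps some nonnegative vector to a strictly positive one. For such $R$, and
nondegenerate $\beta$ started at $0$, we use two known facts.
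\begin{enumerate}[label=(\alph*)]
\item The law of $(\beta,L)$ is determined by $R$ and the covariance of $\beta$
\cite[Thm 1.3]{TW}.
\item Let $\beta^k$ have the law of $\beta$, let $L^k$ be continuous and
nondecreasing from $0$, and let $y^k\ge0$ be continuous. Suppose that
$y^k-\beta^k-RL^k\to0$ locally uniformly in probability, and that $L^{k,j}$
increases only when $y^{k,j}\le\delta_k$, for constants $\delta_k\to0$. Then
$(\beta^k,L^k)$ is tight, and every limit satisfies $y=\beta+RL\ge0$ and
$\int y^jdL^j=0$ \cite[Thm 4.1]{Wil}.
\end{enumerate}
Smooth exponential drifts have been studied as soft versions of such reflections in
\cite{OO}.

\begin{thm}[Diffusive limit at a global ESS]\label{thm:ess}
Let $A$ have a plateau $\{q\}$. Then, almost surely as $t\to\infty$,
\begin{equation}\label{eq:ess}
d\Big(Y_t,\ \sfm\Big(tv+\Theta W_t+\sum_{j\in J}\ell^j_t\,\hat r_j\Big)\Big)=O(\ln t).
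\end{equation}
The matrix $R$ is completely-$\mathcal S$, and $Y^{(k)}$ converges in law to
$\sfm(\Theta W+\sum_{j\in J}L^j\hat r_j)$, where $\beta+RL$ is an SRBM and
$(\beta,L)$ is independent of $W'$. If $q$ is quasi-strict, the sums are empty, and
$Y$ stays within $O(\ln t)$ of a Brownian motion with drift.
\end{thm}

\begin{proof}
We have $x_t=w_t+tv+\sum_i\ell^i_tA(e_i-q)$. Moreover $\Theta v=v$, and
$\Theta A(e_i-q)=0$ for $i\in S$. So \eqref{eq:out} gives
\[
\Theta x_t=tv+\Theta W_t+\sum_{j\in J}\ell^j_t\,\hat r_j+O(1).
\]
By Theorem \ref{thm:main}(ii), $V(x_t)=\sum_iq_i(\max x_t-x^i_t)=O(\ln t)$. Hence
$x_t$ is within $O(\ln t)$ of $H_S^\perp$, and $x_t-\Theta x_t=O(\ln t)$. This
proves \eqref{eq:ess}, and the whole theorem if $J=\emptyset$.

Write $\hat r_j=Ah^j$ with $h^j\in e_j-q+H_S$. Since $\hat r_j\perp H_S$, we have
$R_{ij}=-h^i\cdot Ah^j$. By \eqref{eq:copos}, $u\cdot Ru>0$ for all nonzero
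$u\ge0$. If a principal submatrix $R'$ violated the completely-$\mathcal S$
condition, separation would give a nonzero $u\ge0$ with $(R')^\top u\le0$, which is
impossible.

For $j\in J$ define
\[
W^k_t=\frac{W_{kt}}{\sqrt k},\qquad y^{k,j}_t=-\frac{\ln Y^j_{kt}}{\sqrt k},\qquad
L^{k,j}_t=\frac1{\sqrt k}\int_0^{kt}Y^j_s\,1_{\{Y^j_s\ge1/k\}}\,ds .
\]
Then $L^{k,j}_t$ differs from $k^{-1/2}\ell^j_{kt}$ by at most $tk^{-1/2}$. For
$i\in J$ we also have
\[
-\ln Y^i_t=(q-e_i)\cdot x_t+O(\ln t)=\beta^i_t+\sum_{j\in J}R_{ij}\ell^j_t+O(\ln t).
\]
So (b) applies with $\delta_k=k^{-1/2}\ln k$. Let $(W,L)$ be a limit point of
$(W^k,L^k)$. Independence of the future increments of $W^k$ from the past of
$(W^k,L^k)$ passes to the limit. Thus $W$ is a Brownian motion in the joint
filtration, and $\beta+RL$ is an SRBM.

Now change the measure by a bounded positive density that is a function of $W'$. The
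density process is one plus a stochastic integral with respect to $W'$, so it is
orthogonal to $\beta$, and $\beta$ remains a Brownian motion. By (a), the law of
$(\beta,L)$ is unchanged. Hence $(\beta,L)$ is independent of $W'$. This determines
the law of $(W,L)$, and \eqref{eq:ess} gives the convergence of $Y^{(k)}$.
\end{proof}

For $A=0$, the solution $Y=Y_0\oplus X$ depends isometrically on $X$. Our third
result identifies the symmetric games that keep this property up to a constant.

\begin{thm}[Approximation of the noise, uniformly in time]\label{thm:lip}
A symmetric matrix $A$ is concave if and only if there is $C$ such that
\[
\sup_{t\le T}d(\sfm x_t,\sfm x'_t)\le C\sup_{t\le T}|w_t-w'_t|
\]
for all $T$ and all solutions $x,x'$ of \eqref{eq:x} with continuous inputs $w,w'$.
\end{thm}

\begin{proof}
Let $A$ be concave, let $B$ be as above, and put $z=P(x-x')$ and
$b_{ij}=B(e_i-e_j)$. The Jacobian of $\sfm$ is
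$\sum_{i<j}\sfm_i\sfm_j\,(e_i-e_j)(e_i-e_j)^\top$. Hence
\[
\sfm x_t-\sfm x'_t=\sum_{i<j}c_{ij}(t)\,(z^i_t-z^j_t)(e_i-e_j)
\qquad\text{with }c_{ij}(t)\ge0 .
\]
Let $y_t=B\int_0^t(\sfm x_s-\sfm x'_s)\,ds$, so that $z=P(w-w')-By$. Then $\dot y_t$
is a nonnegative combination of those $b_{ij}$, $i\ne j$, for which
$z^i_t\ge z^j_t$. For these we have $b_{ij}\cdot y_t\le2|w_t-w'_t|$. Lemma
\ref{lem:perc} bounds $y$, and hence $z$.

Conversely, take $w'_t=-tA\one/n$ and $w_t=z_0+w'_t$ with $z_0\in H$. Then $x'=0$
and $\dot z=PA(\sfm z-\one/n)$. The assumed bound makes the origin Lyapunov stable
for this equation. So the linearization $PAP/n$ has no positive eigenvalue.
\end{proof}

\begin{remark}
For concave $A$, the error of a Wong--Zakai approximation on $[0,T]$ is therefore at
most $C$ times the uniform error in the noise, with $C$ independent of $T$. Driving
two solutions by the same noise also shows that their Aitchison--Wasserstein
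distance never exceeds $C$ times its initial value. By \cite[Thm 25]{Leh}, for
$\Sigma=\operatorname{id}$ the latter bound holds with constant $1$ only if
$A=-\lambda\operatorname{id}+u\otimes\one+\one\otimes u'$ with $\lambda\ge0$ and
$u,u'\in\R^n$.
\end{remark}

\section{Symmetric games with several peaks}

In this section $A$ is symmetric, as in the classical selection equation, and the
mean fitness may have many local maxima and saddles. We write $A_I$ for the subgame
$(a_{ij})_{i,j\in I}$ and regard its strategies as points of $\bar\Delta$.

\begin{defn}[Regular game]
A symmetric matrix $A$ is \emph{regular} if, for every Nash equilibrium $q$, the
subgame $A_{I(q)}$ has a plateau or a Nash equilibrium with full support.
\end{defn}

Concave matrices are regular by Lemma \ref{lem:class}. So are matrices whose Nash
equilibria are all quasi-strict, and this is the case for Lebesgue almost every
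symmetric matrix. To see this, fix a nonempty set $S$. For $A_S$ outside the zero
set of a nonzero polynomial, the equations $(Aq)_i=c$ $(i\in S)$ and $\sum q_i=1$
have exactly one solution $(q,c)$ with $q$ supported in $S$. Given $A_S$, the
equation $(Aq)_j=c$ for $j\notin S$ is a nontrivial affine condition on
$(a_{ji})_{i\in S}$, and Fubini's theorem applies.

\subsection{Escape from unstable equilibria}

The first step is to exclude saddles, including continua of saddles.

\begin{prop}\label{prop:escape}
If $A$ is symmetric, is not concave, and has a Nash equilibrium $q\in\Delta$, then
$\Prob(Px_t/t\to0)=0$.
\end{prop}

Let $M=PAP$, let $M^+$ be its pseudoinverse, and let $P_0$ be the orthogonal
projection onto $\ker M$. Put $m=\|M\|$, $m_+=\|M^+\|$ and
$Q(y)=\frac12y\cdot M^+y$. Since $PAq=0$, the process $y=Px$ solves
\begin{equation}\label{eq:y}
y_t=y_0+f_t+M\int_0^t(\sfm y_s-q)\,ds
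\end{equation}
with $f=PW$. As $q$ has full support, \eqref{eq:kl} provides $\kappa>0$ with
\begin{equation}\label{eq:coer}
y\cdot(\sfm y-q)\ge\kappa|y|-\ln n\qquad(y\in H).
\end{equation}
We first show that a solution which does not escape is controlled by its component
in $\ker M$.

\begin{lem}\label{lem:apriori}
There are $\varepsilon,C>0$, depending only on $A$ and $q$, with the following
property. Let $y$ solve \eqref{eq:y} in $H$ for a continuous $f$ with $f_0=0$, and
let $y_t/t\to0$. If $T\ge0$ and $\eta\ge1$ satisfy
\[
|y_0|\le\eta,\qquad|P_0y_T|\le\eta,\qquad
|f_t-f_T|\le\eta+\varepsilon|t-T|\quad(t\ge0),
\]
then $|y_T|\le C\eta$.
\end{lem}

\begin{proof}
The path $z_t=y_t-(f_t-f_T)-P_0y_T$ lies in the range of $M$. It satisfies
$|\dot z|\le2m$ and $|z_t-y_t|\le2\eta+\varepsilon|t-T|$. By \eqref{eq:coer},
\[
\frac{d}{dt}Q(z_t)=z_t\cdot(\sfm y_t-q)\ge\kappa|z_t|-C_1(\eta+\varepsilon|t-T|),
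\]
where $C_1$ depends only on $\kappa$ and $n$. Choose $c\in(0,1/4)$ with
$8m_+c/\kappa\le\min\{1,1/(4m)\}$, and then $\varepsilon\in(0,c)$ with
$2C_1\varepsilon\le\kappa c$. Let $r=|z_T|$. Since $|y_T|\le r+\eta$, it suffices to
derive a contradiction from $cr\ge\max\{3,2C_1/\kappa\}\,\eta$.

Choose $\sigma\in\{\pm1\}$ with $\sigma Q(z_T)\ge0$. We claim that
\begin{equation}\label{eq:claim}
|z_{T+\sigma u}|>c(r+u)\qquad\text{for all }u\ge0\text{ with }T+\sigma u\ge0 .
\end{equation}
Otherwise let $u>0$ be the first point of equality. On $[0,u]$ the function
$\varphi(s)=\sigma Q(z_{T+\sigma s})$ satisfies $\varphi(0)\ge0$ and
$\varphi'(s)\ge\kappa c(r+s)/2$. Therefore
\[
\tfrac14\kappa c\,u(r+u)\le\varphi(u)\le m_+c^2(r+u)^2 .
\]
It follows that $u\le8m_+cr/\kappa\le\min\{r,r/(4m)\}$. But then
\[
r/2\le r-2mu\le|z_{T+\sigma u}|=c(r+u)\le2cr<r/2,
\]
which proves \eqref{eq:claim}. If $\sigma=1$, then \eqref{eq:claim} contradicts
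$y_t/t\to0$, because $\varepsilon<c$. If $\sigma=-1$, it gives
$c(r+T)<|z_0|\le3\eta+\varepsilon T$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:escape}]
Let $U(y_0)$ be the probability that $y_t/t\to0$ when the process starts at
$y_0\in H$, and suppose that $U\not\equiv0$. By the Markov property and L\'evy's
zero-one law, $U(y_t)$ converges to the indicator of this event, so $\sup U=1$. The
process is strong Feller, since its drift is bounded and Lipschitz and its noise is
additive and nondegenerate on $H$. Hence $U$ is continuous. Given $\alpha>0$, we can
therefore choose $y_0$, and a small eigenvector $h$ of $M$ with positive eigenvalue,
such that $U(y_0)>1-\alpha$ and $U(y_0+h)>1-\alpha$.

We push two solutions apart by a control of bounded cost. For $\lambda,T>0$, let
$\zeta_0=h$ and
\[
\dot\zeta_t=M\big(\sfm(y_t+\zeta_t)-\sfm y_t\big)+\chi_t,\qquad
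\chi_t=\frac{\lambda}{\sqrt T}\,\frac{M^+\zeta_t}{|M^+\zeta_t|}\,1_{\{t\le T\}} .
\]
The path $\zeta$ stays in the range of $M$. Since $\sfm$ is monotone,
\[
\frac{d}{dt}Q(\zeta_t)\ge\frac{\lambda}{\sqrt T}\,|M^+\zeta_t|
\ge\lambda\sqrt{\frac{2Q(\zeta_t)}{mT}}\qquad(t<T).
\]
Thus $Q(\zeta_t)$ remains positive, $\zeta$ is well defined and adapted, and
\begin{equation}\label{eq:sep}
|\zeta_T|\ge\sqrt{2Q(\zeta_T)/m_+}\ge\lambda\sqrt{T/(mm_+)} .
\end{equation}
The process $y'=y+\zeta$ starts at $y_0+h$ and solves \eqref{eq:y} with the input
$f'=PW+\int_0^\cdot\chi_s\,ds$. Since $\int_0^\infty|\chi_s|^2ds=\lambda^2$,
Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\Prob(y'_t/t\not\to0)\le e^{C_2\lambda^2}\sqrt\alpha,
\]
where $C_2$ depends only on $\Sigma$.

There is $\Lambda$, depending only on $\Sigma$, such that for all large $T$ the
event
\[
G_T=\big\{|W_T|\le\Lambda\sqrt T,\ \
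|W_t-W_T|\le\sqrt T+\varepsilon|t-T|/2\text{ for all }t\ge0\big\}
\]
has probability at least $1/2$. With $C$ from Lemma \ref{lem:apriori}, choose first
$\lambda>2C(\Lambda+1)\sqrt{mm_+}$, then $\alpha$ with
$\alpha+e^{C_2\lambda^2}\sqrt\alpha<1/2$, and then $y_0$ and $h$. Finally take $T$
so large that also $|y_0|+|h|\le\sqrt T$, $T\ge1$ and
$\lambda/\sqrt T\le\varepsilon/2$.

With positive probability, $G_T$ occurs and both $y_t/t$ and $y'_t/t$ tend to $0$.
Because $P_0y'_T=P_0y_T=P_0(y_0+PW_T)$, Lemma \ref{lem:apriori} then applies to both
paths with $\eta=(\Lambda+1)\sqrt T$. It gives
$|\zeta_T|\le2C(\Lambda+1)\sqrt T$, which contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Brownian motion on a random plateau}

We can now carry Theorem \ref{thm:main} over to regular games.

\begin{thm}[Selection of a plateau]\label{thm:sym}
Let $A$ be symmetric and regular. Almost surely there is a nonempty random set $I$
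such that $A_I$ has a plateau $N$ and, as $t\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item $Y^j_t\to0$ exponentially fast for every $j\notin I$,
\item $\Pi_N(Y_t)\ominus\Pi_N(X_t)$ converges in $N^\circ$,
\item $\KL(\Pi_N(Y_t)\|Y_t)=O(\ln t)$.
\end{enumerate}
If all Nash equilibria are quasi-strict, as they are for almost every symmetric $A$,
then $N=\{q\}$ with $\supp q=I$, and
\[
d\big(Y_t,\sfm(tAq+\Theta W_t)\big)=O(\ln t),
\]
where $\Theta$ is the projection onto $H_I^\perp$ along $AH_I$.
\end{thm}

\begin{proof}
We first show that the limit set of $\bar Y_t$ consists of Nash equilibria. This is
known in the setting of \cite[Thm 6.3]{BM}, which builds on \cite{HSV}, and the
direct argument is short. Let $G(p)=\max Ap-p\cdot Ap\ge0$. From
$tA\bar Y_t=x_t-w_t$ and \eqref{eq:kl} we get
\[
\frac{d}{dt}\,\bar Y_t\cdot A\bar Y_t=\frac2t(Y_t-\bar Y_t)\cdot A\bar Y_t
\ge\frac2t\,G(\bar Y_t)-\frac{2\ln n+4|w_t|}{t^2}.
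\]
Hence $\int_1^\infty G(\bar Y_t)\,dt/t<\infty$ almost surely. Since $G(\bar Y_t)$ is
a Lipschitz function of $\ln t$, it tends to $0$. So the limit set is a compact
connected set of Nash equilibria.

Next we show that $I(\cdot)$ is locally constant on the Nash set. Let $q$ be an
equilibrium with $I=I(q)$, and let $q'$ be an equilibrium so close to $q$ that
\[
\supp q\subset\supp q'\subset I(q')\subset I .
\]
If $A_I$ has a plateau, then it contains $q$ and $q'$ by Lemma \ref{lem:class}. Thus
$A_Iq'=A_Iq$ is constant on $I$, and $I(q')=I$. Otherwise $A_I$ has an equilibrium
$u$ with support $I$, and symmetry gives
\[
u\cdot Aq'=u\cdot Aq=q'\cdot Aq=q\cdot Aq'=\max Aq' .
\]
Again $I(q')=I$.

Consequently $I(\cdot)$ takes a single value on the limit set. Fix $I$, and let
$E_I$ be the event that this value is $I$. Since $x_t/t=A\bar Y_t+o(1)$, on $E_I$ we
have (i), and also
\begin{equation}\label{eq:slow}
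x^i_t-x^j_t=o(t)\qquad(i,j\in I).
\end{equation}
The vector $x^I=(x^i)_{i\in I}$ solves \eqref{eq:x} for the matrix $A_I$ and the
input $w^I+\int_0^\cdot\rho_s\,ds$, where
\[
\rho_t=(AY_t)^I-A_I\sfm(x^I_t),\qquad|\rho_t|\le2a\sum_{j\notin I}Y^j_t .
\]
Let $\tau_k$ be the first time at which $\int_0^t|\rho_s|^2ds$ reaches $k$. By
Girsanov's theorem, $W^I+\int_0^{\cdot\wedge\tau_k}\rho_s\,ds$ is a Brownian motion
on $[0,\infty)$ under an equivalent measure. By (i), $E_I$ is contained in
$\bigcup_k\{\tau_k=\infty\}$. So every almost sure property of the paths of the
replicator diffusion for $A_I$ holds for $\sfm(x^I)$ almost surely on $E_I$.

Suppose that $\Prob(E_I)>0$. If $A_I$ had no plateau, it would not be concave, by
Lemma \ref{lem:class}, and by regularity it would have an equilibrium with full
support. Proposition \ref{prop:escape} would then contradict \eqref{eq:slow}. Thus
$A_I$ has a plateau $N$. By \eqref{eq:Pi},
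\[
\clr_N\big(\Pi_N(Y_t)\ominus\Pi_N(X_t)\big)=P_K\Big(\clr Y_0+\int_0^t\rho_s\,ds\Big),
\]
where $\rho$ is extended by $0$ outside $I$. The right side converges by (i), which
proves (ii). Assertion (iii) follows from Theorem \ref{thm:main}(ii) for $A_I$,
since $\KL(q\|Y_t)=\KL(q\|\sfm x^I_t)-\ln\sum_{i\in I}Y^i_t$ for $q\in N$.

Finally, let all equilibria be quasi-strict, and let $q$ be a limit point of
$\bar Y_t$. Then $q\in N$ and $\supp q=I$. If $N$ had a second point, we could move
from $q$ along a line in $N$ until a coordinate in $I$ first vanishes or a type
outside $I$ first becomes a best reply. The point reached would be a Nash
equilibrium that is not quasi-strict. Hence $N=\{q\}$. By \eqref{eq:copos} for
$A_I$, the projection $\Theta$ is well defined. The derivation of \eqref{eq:ess},
with $S=I$ and $J=\emptyset$, needs only (i) and (iii), and it gives the last
assertion.
\end{proof}

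\begin{remark}
We do not know whether (ii) and (iii) hold for every symmetric matrix. We also leave
open the diffusive limit of $Y$ for games that are not concave and have a plateau of
positive dimension. Theorem \ref{thm:main} does apply to these games.
\end{remark}

\end{document}
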